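# On the Confidence a Feature Must Retain for Source Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature can preserve every Bayes prediction and still need a higher rate than its source at the same tolerated risks. We ask how this penalty falls when the feature also retains $b$ bits of confidence. We consider finite memoryless sources and $m$ tasks with $k$ predictions each, and permit all prediction tuples. The feature is a deterministic function of one sample, chosen before the tolerances are known.

For one task and $b=k^{\alpha+o(1)}$, where $\alpha>0$ and $1/\alpha$ is not an integer, the worst-case penalty converges to $\log_2\lceil1/\alpha\rceil$ bits per sample as $k\to\infty$. For two tasks and $C\log^2k\le b\le k$, it is $\log_2(k/b)+O(\log\log k)$. For fixed $m\ge2$ and $C_m\log^2k\le b\le k^{o(1)}$, it is $(\lfloor m/2\rfloor+o(1))\log_2k$. For fixed $m$ and $k$, guaranteeing a penalty $\delta\to0$ takes $(m(k-1)+o(1))\log_2(1/\delta)$ confidence bits. All lower bounds hold for zero–one loss with unique Bayes predictions.

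## 1 Introduction

In feature coding, a fixed front end maps each sample to a feature, and a codec later compresses blocks of features. The front end may be deployed before its clients have chosen their tolerated risks. If the target is a deterministic function of the feature and both arrangements permit the same predictions, this separation costs no rate (Harell et al., 2025).

Furutanpey and Bunte (2026) show that uncertain targets behave differently. Their three-class feature preserves the Bayes predictions of two tasks, yet needs about $0.18$ more bits per sample than the source. It omits the confidence information that tells the encoder which errors are cheap. Retaining the excess cost of every prediction removes the penalty (Armstrong, 2026), but this can take arbitrarily many bits. *How much confidence must a feature retain to be compressed almost as efficiently as its source, and how does that amount depend on the task scope?*

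A simple source shows the difficulty. Half of its samples have a single acceptable label among $k$. For the others, a random half of the labels are almost equally good. An encoder observing the source can choose a uniformly random acceptable label. Its output is uniform for both kinds of sample, so it spends nothing on indicating the kind.

A feature with $o(k)$ bits certifies few acceptable labels. Its encoder can code ambiguous samples cheaply by favoring a short list of labels, but unambiguous samples need the whole alphabet. The output then reveals the kind of sample, which costs one bit.

We prove that no feature of this size avoids that bit as $k$ grows. We also prove that, for one task and any source, slightly more than $\sqrt k$ confidence bits bring the penalty down to $1+o(1)$ bits. The worst-case penalty is therefore flat between these sizes, and it has further steps at $k^{1/3},k^{1/4},\ldots$. A second task replaces this staircase with a penalty that grows with the alphabet. Table 1 compares the cases.

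**Table 1.** Worst-case penalty in bits per sample for fixed $m$ and $k\to\infty$. The middle column assumes $0<\alpha<1$ and, for one task, that $1/\alpha$ is not an integer.

| Tasks | $b=k^{\alpha+o(1)}$ | $\log^5k\le b\le k^{o(1)}$ |
|---|---|---|
| $1$ | $\log\lceil1/\alpha\rceil+o(1)$ | $\log(\log k/\log b)+O(1)$ |
| $2$ | $(1-\alpha+o(1))\log k$ | $(1+o(1))\log k$ |
| $m\ge3$ | $\Theta(\log k)$ | $(\lfloor m/2\rfloor+o(1))\log k$ |

## 2 Confidence and compression requirements

### 2.1 Features and the worst-case penalty

Logarithms have base two, $h_2$ is binary entropy, and $[k]=\{1,\ldots,k\}$. Let $X$ be a finite memoryless source whose values all have positive probability. Task $q\in[m]$ has a target $T_q$, a prediction set $[k]$ with $k\ge2$, and a loss in $[0,1]$. All $K=k^m$ prediction tuples are permitted.

Write $c_q(x,a)$ for the expected loss of prediction $a$ given $X=x$. Fix a minimizer $Z_q(x)$, put $Z=(Z_1,\ldots,Z_m)$, and define the excess cost

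$$\Delta_q(x,a)=c_q(x,a)-c_q(x,Z_q(x)).$$

A *feature with $b$ confidence bits* is $Y=(Z(X),\kappa(X))$, where $\kappa$ maps source values to $\{0,1\}^b$. The map may depend arbitrarily on the source law and the losses. Quantized logits and lists of leading classes are examples.

Let $\mathbf D\ge0$ be the vector of tolerated excess risks. Indirect rate–distortion theory (Witsenhausen, 1980; Furutanpey and Bunte, 2026) gives the minimum block-coding rate from observation $O\in\{X,Y\}$ as

$$R_O(\mathbf D)=\min_{p(\hat t\mid o)}\left\{I(O;\widehat T)\ \middle|\ \mathbb E\,\Delta_q(X,\widehat T_q)\le D_q\text{ for every }q\right\}.$$

Both encoders can send $Z$, so $0\le R_X\le R_Y\le\log K$. We study

$$\Pi_m(k,b)=\sup_{\text{source, tasks}}\ \min_\kappa\ \sup_{\mathbf D\ge0}\ \bigl[R_Y(\mathbf D)-R_X(\mathbf D)\bigr].\tag{1}$$

The source alphabet may have any finite size. The two rates are compared at identical tolerances, with no additional risk allowance.

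### 2.2 Related Work

**Preserved predictions and conditional costs.** Martinian et al. (2008) quantify the rate lost when an encoder does not observe distortion weights. Furutanpey and Bunte (2026) characterize rate equality for a prescribed feature and bound its penalty through optimal output marginals. Armstrong (2026) shows that the complete vector of excess costs preserves the whole rate–distortion function. These results evaluate given observations. Equation (1) optimizes the observation under a size limit.

**Quantized observations.** Merging the outputs of a channel with $k$ inputs into $L$ values loses $\Theta_k(L^{-2/(k-1)})$ bits of mutual information in the worst case (Kartowsky and Tal, 2019). Bhatt et al. (2021) study the corresponding multiplicative loss, and Hu et al. (2026) relate feature size to prediction error over task families. Our features already attain every Bayes risk. What they lose is rate in a later coding stage.

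**Functional representation.** A channel of information $I$ can be simulated by deterministic maps and shared randomness at an additional entropy of $\log(I+1)+O(1)$. The logarithm is necessary (Braverman and Garg, 2014; Li and El Gamal, 2018, building on Harsha et al., 2010). Storing the outputs of such maps gives a single-task penalty of at most $\log\log k+O(1)$ from $O(\log^2k)$ confidence bits (Appendix A.6). We determine what larger features achieve.

Our single-task lower bound borrows from these works the idea of mixing many scales. Its upper bound uses sampled codebooks, as the likelihood encoder does (Song et al., 2016). For several tasks we also use a theorem of Alon et al. (2006) on majority tournaments.

## 3 Rate penalty of limited confidence

### 3.1 One task

**Proposition 1 (Single-task staircase).** *Let $1\le j\le k$ be an integer and $0<\eta\le1/4$.*

*(a) For an absolute constant $C$, if $b\ge Cjk^{1/j}\eta^{-5}\log^3(k/\eta)$, then*

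$$\Pi_1(k,b)\le\log j+11\eta.$$

*(b) Put $B=b+\lceil\log(1/\eta)\rceil$. If $2\lceil B/\eta^2\rceil^j\le k$, then*

$$\Pi_1(k,b)\ge(1-2\eta)\log\frac{j+1}{1+(j+1)\eta}-h_2(2\eta).$$

*Consequently, if $\alpha>0$, $1/\alpha$ is not an integer, and $b=k^{\alpha+o(1)}$, then*

$$\lim_{k\to\infty}\Pi_1(k,b)=\log\lceil1/\alpha\rceil.\tag{2}$$

*For large $k$, uniformly over $\log^5k\le b\le k$,*

$$\Pi_1(k,b)=\log\frac{\log k}{\log b}+O(1).\tag{3}$$

The limit is one bit both at $b\approx k^{0.51}$ and at $b\approx k^{0.99}$. Part (b) with $j=1$ shows that guaranteeing any fixed penalty below one bit requires $b=\Omega(k)$.

The upper bound uses $j$ sampled codebooks of sizes roughly $k^{1/j},k^{2/j},\ldots,k$. For each sample, the feature lists roughly $k^{1/j}$ useful entries of each codebook. The penalty $\log j$ pays for choosing among the codebooks (Appendix A.2).

### 3.2 Additional tasks

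**Proposition 2 (Expanded task scope).** *For each $m\ge2$ there is a constant $C_m$ such that, for $k\ge4$ and $C_m\log^2k\le b\le k$,*

$$\Bigl\lfloor\frac m2\Bigr\rfloor\log\frac kb-C_m\ \le\ \Pi_m(k,b)\ \le\ \min\Bigl\{m\log\frac kb,\ \Bigl\lfloor\frac m2\Bigr\rfloor\log k\Bigr\}+C_m\log\log k.\tag{4}$$

*For $m=2$, in the same range,*

$$\log\frac kb-C_2\ \le\ \Pi_2(k,b)\ \le\ \log\frac kb+C_2\log\log k.\tag{5}$$

For one task, any fixed positive power of $k$ confidence bits guarantees a bounded penalty. For two tasks, a bounded penalty requires $\Omega(k)$ bits. When $b=k^{o(1)}$, both sides of (4) are $(\lfloor m/2\rfloor+o(1))\log k$.

The difference comes from the unknown trade-off between tasks. Single-task tolerances are totally ordered, so $O(\log k)$ operating points approximate the whole curve within one bit. Two tasks can have polynomially many incomparable operating points that need different source distinctions.

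The coefficient $\lfloor m/2\rfloor$ comes from a majority argument. Among operating points of about the same objective value, a bounded number can be selected so that every point has a selected one that is at least as strict for $\lceil m/2\rceil$ tasks. The feature stores a prediction tuple for each selected point. The encoder uses that tuple for these tasks and sends Bayes predictions for the others (Appendix A.6).

### 3.3 Vanishing penalty

**Proposition 3 (Fine confidence).** *Let $d=m(k-1)$, $b\ge d$, and $M=\lfloor2^{b/d}\rfloor$. Then*

$$\frac{2^{-b/d}}{4e}\ \le\ \Pi_m(k,b)\ \le\ \frac{2+d\log(eKM)}{M}.\tag{6}$$

For fixed $m$, taking $M=k^2$ shows that $O(k\log k)$ bits make the penalty vanish as $k\to\infty$. For fixed $m$ and $k$, the least $b$ guaranteeing penalty $\delta\to0$ is

$$d\log(1/\delta)+O(\log\log(1/\delta)).$$

For one task, the leading term is twice the number of bits needed to preserve mutual information with a $k$-valued target to the same accuracy (Kartowsky and Tal, 2019).

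## 4 Finite families with large penalties

### 4.1 Nested acceptance sets

All three lower bounds use one kind of model. For each task and source value, specify a chain

$$S_{q,1}(x)\supseteq\cdots\supseteq S_{q,n}(x)\ni Z_q(x).$$

A *setting* chooses an index $i_q$ for each task and accepts the tuples $S(x)=\prod_qS_{q,i_q}(x)$. A feature value $y$ certifies the tuples

$$V(y)=\bigcap_{x:\,Y(x)=y}S(x).$$

Minimizing over distributions $r$ on tuples, define

$$\Gamma_X=\min_r\mathbb E[-\log r(S(X))],\qquad\Gamma_Y=\min_r\mathbb E[-\log r(V(Y))].$$

Widely separated error costs turn the settings into tolerance vectors. Appendix A.3 realizes them with zero–one loss and unique Bayes predictions $Z_q$, and proves

$$\Pi_m(k,b)\ge\min_\kappa\ \max_{\text{settings}}\ (\Gamma_Y-\Gamma_X).\tag{7}$$

### 4.2 Hidden levels of ambiguity

For Proposition 1(b), take an integer $s\ge B/\eta^2$ with $2s^j\le k$. Let $L$ be uniform on $\{0,\ldots,j\}$. Let $S$ be a uniform subset of $[2s^j]$ of size $s^{j-L}$, and let $Z$ be uniform in $S$. The source is $X=(L,S,Z)$, and its only setting accepts $S$.

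From the source, one uniform output distribution serves all $j+1$ levels. From a small feature, different levels must rely on essentially disjoint parts of the output distribution (Appendix A.3).

### 4.3 Opposed tolerances

For Proposition 2, put $P=\lfloor m/2\rfloor$, $N=b+2$, and $M=\lfloor k/N\rfloor$, and suppose $M\ge2$. Choose $N$ disjoint blocks of $M$ labels. The source consists of independent variables $A_{u,i}$, for $u\in[P]$ and $i\in[N]$, with $A_{u,i}$ uniform on block $i$.

In setting $i$, tasks $2u-1$ and $2u$ accept, respectively,

$$\{A_{u,i'}:i'\ge i\}\qquad\text{and}\qquad\{A_{u,i'}:i'\le i\}.$$

Their Bayes predictions are $A_{u,N}$ and $A_{u,1}$. If $m$ is odd, the last task accepts only label $1$.

The source encoder serves both tasks of a pair by sending $A_{u,i}$. An encoder whose feature does not determine this variable must send two others (Appendix A.4).

### 4.4 Independent cost scales

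For Proposition 3, let $Z$ be uniform on $[k]^m$ and let $G$ be an independent fair bit. Given $(Z,G)$, let the $d$ variables $U_{q,a}$, $a\ne Z_q$, be independent and uniform on $\{0,\ldots,n\}$. The source is $X=(Z,G,U)$. In setting $i\in[n]$, task $q$ accepts

$$S_{q,i}=\{Z_q\}\cup\{a\ne Z_q:GU_{q,a}\ge i\}.$$

Samples with $G=0$ make it costly to favor a few labels. For the other samples, every unresolved value of $U_{q,a}$ loses an acceptable prediction in some setting (Appendix A.5).

## 5 Conclusion

The confidence needed for efficient feature coding depends strongly on task scope. For one task with $k$ predictions, the worst-case penalty is a staircase with steps near $k^{1/j}$ bits. For two tasks with unknown tolerances, it is about $\log(k/b)$ over the range of Proposition 2.

Our bounds locate the steps only up to polylogarithmic factors in $b$. They also leave open the coefficient of $\log k$ for $m\ge3$ and $0<\alpha<1$. The results concern worst-case sources and features computed one sample at a time. Particular sources, or front ends that process whole blocks, may need fewer bits.

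## A Coding bounds and proofs

### A.1 Weighted objectives

For $\lambda\in[0,\infty)^m$, put

$$J_O(\lambda)=\min_{p(\hat t\mid o)}\Bigl\{I(O;\widehat T)+\sum_q\lambda_q\,\mathbb E\,\Delta_q(X,\widehat T_q)\Bigr\}.$$

This function is nondecreasing in each coordinate and takes values in $[0,\log K]$. Adding information to a feature cannot increase $J_Y$.

The channels form a compact convex set, on which mutual information is convex and continuous. The minimax theorem therefore gives

$$R_O(\mathbf D)=\sup_{\lambda\ge0}\,[J_O(\lambda)-\lambda\cdot\mathbf D]\qquad\text{for every }\mathbf D\ge0.$$

Thus a feature with $J_Y\le J_X+\delta$ everywhere has penalty at most $\delta$.

It suffices to construct such a feature separately for each *finite* set $\Lambda$ of multipliers. Indeed, there are finitely many maps $\kappa$. If each failed at some multiplier, collecting one multiplier per map would give a finite set on which all fail.

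Let $w_x(t)=2^{-\sum_q\lambda_q\Delta_q(x,t_q)}$, so that $w_x\le1$ and $w_x(Z(x))=1$. The standard variational formula is

$$J_X(\lambda)=\min_r\mathbb E\Bigl[-\log\sum_tr(t)w_X(t)\Bigr].\tag{8}$$

For $\eta\le1/2$, mixing an optimal $r$ with weight $\eta$ on the uniform distribution ensures $r\ge\eta/K$. It raises the objective by at most $-\log(1-\eta)\le2\eta$. We call the result the *$\eta$-smoothed optimum*.

Suppose $0\le v_y(t)\le w_x(t)$ whenever $Y(x)=y$. Then every distribution $r$ satisfies

$$J_Y(\lambda)\le\mathbb E\Bigl[-\log\sum_tr(t)v_Y(t)\Bigr].\tag{9}$$

To see this when the right side is finite, use the channel $p(t\mid y)\propto r(t)v_y(t)$. Its information is at most $\mathbb E\log[p(\widehat T\mid Y)/r(\widehat T)]$. Its weighted cost is $-\mathbb E\log w_X(\widehat T)\le-\mathbb E\log v_Y(\widehat T)$. Adding the two bounds proves (9).

### A.2 Sampled codebooks

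We prove Proposition 1(a). First fix $\lambda$, let $r$ be its $\eta$-smoothed optimum, and put

$$\epsilon=\eta/k,\qquad s=\epsilon^{-1/j},\qquad\tau=\eta^{-3}\log(1/\epsilon).$$

Write $W(x)=\sum_ar(a)w_x(a)\in[\epsilon,1]$ and $\rho_x(a)=w_x(a)/W(x)$. Then $\sum_ar(a)\rho_x(a)=1$ and $\rho_x\le s^j$. Define the level $l(x,a)$ as the least $l\in[j]$ with $\rho_x(a)\le s^l$. Level $l$ has $r$-mass at most $s^{1-l}$, trivially for $l=1$ and by Markov's inequality otherwise.

Independently for each $l\in[j]$, draw a codebook of $N_l=\lceil\tau s^l\rceil$ independent samples from $r$. Let $r_l$ be its empirical distribution. For fixed $x$, the variable

$$\xi_x=\sum_ar_{l(x,a)}(a)\rho_x(a)$$

has mean one, and

$$\operatorname{Var}\xi_x\le\sum_l\frac1{N_l}\sum_{a:\,l(x,a)=l}r(a)\rho_x(a)^2\le\frac1\tau.$$

Call an entry of codebook $l$ *useful* for $x$ if its level is $l$. The number $n_x$ of useful entries is a sum of independent indicators, with mean at most $\sum_lN_ls^{1-l}\le2j\tau s$.

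Call $x$ *bad* if $\xi_x<1-\eta$ or $n_x>4j\tau s$, and *good* otherwise. By Chebyshev's inequality, $x$ is bad with probability at most

$$\frac1{\tau\eta^2}+\frac1\tau\le\frac{2\eta}{\log(1/\epsilon)}.$$

Averaging over $x$, we can fix codebooks for which $\Pr(X\text{ is bad})$ obeys the same bound.

For good $x$, the feature lists the useful entries together with their weights $w_x(a)$, rounded down to multiples of $\eta\epsilon/j$. Let $v$ equal these rounded weights on the list and zero elsewhere. For bad $x$, the feature records a flag, and $v$ is the indicator of $Z(x)$. In both cases $v\le w_x$. The description takes $O(j\tau s\log(k/\eta))$ bits.

Apply (9) with $r'(a)=(1-\eta)j^{-1}\sum_lr_l(a)+\epsilon$. For good $x$, since $\sum_ar_{l(x,a)}(a)\le j$,

$$\sum_ar'(a)v(a)\ge\frac{1-\eta}{j}\bigl(\xi_xW(x)-\eta\epsilon\bigr)\ge\frac{(1-\eta)(1-2\eta)}{j}\,W(x).$$

For bad $x$, the sum is at least $\epsilon\ge\epsilon W(x)$. Relative to $\mathbb E[-\log W(X)]$, good samples therefore add at most $\log j+6\eta$, and bad samples add at most $2\eta$. Including the smoothing cost gives

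$$J_Y(\lambda)\le J_X(\lambda)+\log j+10\eta.$$

Now partition a finite set $\Lambda$ by the value of $\lfloor J_X(\lambda)/\eta\rfloor$. There are at most $1+\eta^{-1}\log k$ classes. Concatenate the descriptions for the largest multiplier $\bar\lambda$ of each class. For any $\lambda$ in that class,

$$J_Y(\lambda)\le J_Y(\bar\lambda)\le J_X(\lambda)+\log j+11\eta.$$

Since $s\le k^{1/j}/\eta$, the total length is $O(jk^{1/j}\eta^{-5}\log^3(k/\eta))$. This proves part (a).

### A.3 Acceptance sets and the single-task converse

**Realization by zero–one loss.** Let $\nu_q(x,a)$ count the sets of chain $q$ that contain $a$. For $0<\theta<1$, put

$$\Delta_q(x,a)=\theta^{\nu_q(x,a)}/k\quad\text{for }a\ne Z_q(x),\qquad\Delta_q(x,Z_q(x))=0.$$

Let $\bar\Delta_q(x)$ be the mean over $a$, and define

$$\Pr(T_q=a\mid X=x)=1/k+\bar\Delta_q(x)-\Delta_q(x,a).$$

These numbers are nonnegative and sum to one. Under zero–one loss, their excess costs are $\Delta_q$ and their unique Bayes prediction is $Z_q$.

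Associate a setting with the tolerances $D_q=\theta^{i_q}/k$. Every accepted prediction costs at most $D_q$. Sampling from $r$ conditioned on $S(X)$ is therefore feasible and has information at most $\mathbb E[-\log r(S(X))]$. Hence $R_X(\mathbf D)\le\Gamma_X$.

Every unaccepted prediction costs at least $D_q/\theta$, so a feasible channel has $\Pr(\widehat T\notin S(X))\le m\theta$. Fix $\kappa$ and take any subsequential limit of optimal channels from $Y$ as $\theta\to0$. The limit is supported on $V(Y)$. With $r$ its output marginal,

$$I(Y;\widehat T)=\mathbb E\,D_{\mathrm{KL}}\bigl(p(\cdot\mid Y)\,\Vert\,r\bigr)\ge\mathbb E[-\log r(V(Y))].$$

Thus $\liminf_{\theta\to0}R_Y(\mathbf D)\ge\Gamma_Y$. The law of $X$ does not depend on $\theta$, and there are finitely many features and settings. This proves (7).

We will also use Jensen's inequality conditionally on a finite random variable $F$. For any random variable $Q\ge0$,

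$$\mathbb E\log Q\le H(F)+\sum_f\Pr(F=f)\log\mathbb E\bigl[Q\,\mathbf 1\{F=f\}\bigr].\tag{10}$$

**Hidden levels.** Use the source of Section 4.2 and put $p_l=s^{-l}/2$. Given $L=l$, each label belongs to $S$ with probability at most $p_l$. The uniform distribution on $[2s^j]$ gives $\Gamma_X\le\mathbb E\log(1/p_L)$.

Fix a feature and a distribution $r$, and write $V=V(Y)$. Given $(L,Z)$, a fixed set $V'\ni Z$ is contained in $S$ with probability at most $2^{1-|V'|}$, because $S$ has density at most one half. Given $Z$, there are at most $2^b$ possible certified sets. Since $V\subseteq S$,

$$\Pr(|V|>B)\le2^{b-B}\le\eta.$$

At most $\eta/p_l$ labels have $r(a)>p_l/\eta$. Given $L=l$, the set $S$ contains one of them with probability at most $\eta$. Let $\mathcal G$ be the event that $|V|\le B$ and $S$ contains no such label. Then $\Pr(\mathcal G)\ge1-2\eta$.

The windows

$$\mathcal W_l=\{a:\eta p_l/B<r(a)\le p_l/\eta\},\qquad l=0,\ldots,j,$$

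are disjoint because $s\ge B/\eta^2$. On $\mathcal G$, the set $V$ has no label above its window and at most $B$ labels below it. Therefore $r(V)\le r(S\cap\mathcal W_L)+\eta p_L$ on $\mathcal G$. For $Q=r(V)/p_L$, we obtain

$$\mathbb E[Q\mathbf 1_{\mathcal G}]\le\frac1{j+1}\sum_lr(\mathcal W_l)+\eta\le\frac1{j+1}+\eta<1.$$

Also $\mathbb E[Q\mathbf 1_{\mathcal G^c}]\le\mathbb E[r(S)/p_L]\le1$. Applying (10) to the indicator of $\mathcal G$ gives

$$\mathbb E\log Q\le h_2(2\eta)+(1-2\eta)\log\Bigl(\frac1{j+1}+\eta\Bigr).$$

For an $r$ attaining $\Gamma_Y$, we have $\Gamma_Y-\Gamma_X\ge-\mathbb E\log Q$. Equation (7) now proves Proposition 1(b).

**Limits.** For (2), apply part (a) with $j=\lceil1/\alpha\rceil$. If $\alpha<1$, apply part (b) with $j=\lfloor1/\alpha\rfloor$. For each fixed $\eta$, both conditions hold when $k$ is large. Letting $\eta\to0$ proves (2).

For the upper bound in (3), take $\eta=1/4$ and $j=\lceil10\log k/\log b\rceil$. Part (a) requires $O(b^{1/10}\log^4k)=O(b^{9/10})$ bits, which is less than $b$ for large $k$.

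For the lower bound, take $j=\lfloor\log k/(2\log b)\rfloor$. If $j=0$, the claim follows from $\Pi_1\ge0$. Otherwise take $\eta=1/(4j)$. Since $j\le b^{1/5}$, we have $2\lceil B/\eta^2\rceil\le b^2$ for large $k$. Part (b) then applies and gives $\log(j+1)-O(1)$.

### A.4 Opposed tolerances

Use the source of Section 4.3 and fix a setting $i$. The uniform distribution on the $M^P$ tuples in which each pair repeats one label of block $i$ gives $\Gamma_X\le P\log M$. For odd $m$, these tuples end in label $1$.

Fix a feature. Let $F_i$ be the set of pairs $u$ for which the observed value of $Y$ does not determine $A_{u,i}$. For $u\in F_i$, no label of block $i$ is certified for either task of the pair. Every certified tuple therefore has coordinate $2u-1$ in a block above $i$ and coordinate $2u$ in a block below $i$.

Consider a fixed tuple with this property for every $u$ in a set $F$. Its acceptance prescribes two independent source variables for each $u\in F$ and at least one for every other pair. It is thus accepted with probability at most $M^{-P-|F|}$. Summing over tuples, every $r$ satisfies

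$$\mathbb E\bigl[r(V)\,\mathbf 1\{F_i=F\}\bigr]\le M^{-P-|F|}.$$

Since $H(F_i)\le P$, equation (10) gives

$$\Gamma_Y-\Gamma_X\ge\mathbb E|F_i|\log M-P.$$

The variables $A_{u,i}$ with $1<i<N$ are independent of each other and of $Z$. Hence

$$b\ge H(Y\mid Z)\ge\sum_{1<i<N}\sum_uI(A_{u,i};Y\mid Z)\ge\sum_{1<i<N}\bigl(P-\mathbb E|F_i|\bigr)\log M.$$

The last sum has $b$ terms, so one of them is at most one. Using that setting in (7),

$$\Pi_m(k,b)\ge\Bigl\lfloor\frac m2\Bigr\rfloor\Bigl(\log\Bigl\lfloor\frac k{b+2}\Bigr\rfloor-1\Bigr)-1.$$

This proves the lower bounds in (4) and (5) when $M\ge2$. Otherwise $k/b<6$, and they follow from $\Pi_m\ge0$.

### A.5 Fine confidence

**Sensitivity to costs.** Define

$$\varphi(u)=\int_0^u\min\{1,\,2^{-v}K/\eta\}\,dv,\qquad0\le\varphi\le\log(eK/\eta).$$

Let $r\ge\eta/K$, and consider nonnegative arrays $(u_{q,a})$ that vanish at the coordinates of a fixed tuple $z$. Put

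$$\Phi(u)=-\log\sum_tr(t)\,2^{-\sum_qu_{q,t_q}}.$$

The sum is at least $r(z)\ge\eta/K$. The derivative $\partial\Phi/\partial u_{q,a}$ is the fraction of this sum contributed by tuples with $t_q=a$, so it is at most $\varphi'(u_{q,a})$. Raising one coordinate at a time shows that, for two such arrays $u\le u'$,

$$\Phi(u')-\Phi(u)\le\sum_{q,a}\bigl[\varphi(u'_{q,a})-\varphi(u_{q,a})\bigr].\tag{11}$$

**Quantile bins.** Let $M$ be a positive integer. For $Z(x)=z$ and each $(q,a)$ with $a\ne z_q$, record

$$\bigl\lfloor M\Pr\bigl(\Delta_q(X,a)<\Delta_q(x,a)\mid Z=z\bigr)\bigr\rfloor\in\{0,\ldots,M-1\}.$$

Given $Z$, this record has at most $M^d$ values. Let $\Delta_q^+(Y,a)$ be the largest cost in the recorded bin, with $\Delta_q^+(Y,Z_q)=0$.

Fix $z,q,a$ and a threshold $c$. At most one bin contains both a cost at most $c$ and a cost above $c$. The costs strictly below the largest cost of a bin have conditional probability less than $1/M$. Consequently $\Pr(\Delta_q\le c<\Delta_q^+)\le1/M$. Integrating over thresholds gives

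$$\mathbb E\bigl[\varphi(\lambda_q\Delta_q^+(Y,a))-\varphi(\lambda_q\Delta_q(X,a))\bigr]\le\frac{\log(eK/\eta)}M.$$

Use the $\eta$-smoothed optimum in (9), with $v_Y(t)=2^{-\sum_q\lambda_q\Delta_q^+(Y,t_q)}$. By (11), for every $\lambda$ and every $0<\eta\le1/2$,

$$J_Y(\lambda)\le J_X(\lambda)+2\eta+\frac{d\log(eK/\eta)}M.\tag{12}$$

Taking $\eta=1/M$ proves the upper bound in (6).

**Converse.** Use the source of Section 4.4 and fix a feature and a setting. The uniform distribution gives $\Gamma_X\le\mathbb E\log(K/|S|)$.

Given $G=1$, the law of $S$ is invariant under permutations of each task's labels. Thus $K\,\mathbb E[\mathbf 1\{t\in S\}/|S|\mid G=1]=1$ for every tuple $t$. Define

$$\gamma_t=K\,\mathbb E\bigl[\mathbf 1\{t\in S\setminus V\}/|S|\ \big|\ G=1\bigr]\in[0,1].$$

Let $r$ attain $\Gamma_Y$ and put $\omega_t=Kr(t)$, which averages to one. When $G=0$, we have $V=S=\{Z\}$. When $G=1$, we apply $-\ln u\ge1-u$ to $u=Kr(V)/|S|$. Together these give

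$$(\ln2)(\Gamma_Y-\Gamma_X)\ge\frac1{2K}\sum_t(\omega_t\gamma_t-\ln\omega_t)=\frac1{2K}\sum_t\bigl(\omega_t(1+\gamma_t)-1-\ln\omega_t\bigr).$$

Each term of the last sum is at least $\ln(1+\gamma_t)\ge\gamma_t\ln2$. The sets $S=\prod_qS_q$ and $V=\prod_qV_q$ are products, so $1-|V|/|S|\ge\max_q|S_q\setminus V_q|/k$. Therefore

$$\Gamma_Y-\Gamma_X\ge\frac12\,\mathbb E\Bigl[1-\frac{|V|}{|S|}\ \Big|\ G=1\Bigr]\ge\frac1{2mk}\sum_q\mathbb E\bigl[|S_q\setminus V_q|\ \big|\ G=1\bigr].\tag{13}$$

Let $U^-_{q,a}$ be the minimum of $GU_{q,a}$ over source values with the observed feature. Label $a\ne Z_q$ is certified in setting $i$ exactly when $i\le U^-_{q,a}$. On $G=1$, it is therefore accepted but uncertified in exactly $U_{q,a}-U^-_{q,a}$ settings.

Let $d\mu$ be the expected sum of these $d$ differences given $G=1$. Averaging (13) over the $n$ settings shows that one of them has gap at least $d\mu/(2mkn)\ge\mu/(4n)$.

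The feature and the differences determine $U$. A nonnegative integer variable of mean $u$ has entropy at most $\log(e(1+u))$. By concavity,

$$d\log(n+1)=H(U\mid Z,G=1)\le b+d\log(e(1+\mu)).$$

Hence $\mu\ge(n+1)2^{-b/d}/e-1$. Applying (7) and letting $n\to\infty$ proves the lower bound in (6).

### A.6 Stored tuples and grouped predictions

We use two published results.

*Strong functional representation* (Li and El Gamal, 2018, Theorem 1). For finite random variables $(X,\widehat T)$, there is a variable $\Omega$ independent of $X$ such that $\widehat T$ is a function of $(X,\Omega)$ and

$$H(\widehat T\mid\Omega)\le I(X;\widehat T)+\log(I(X;\widehat T)+1)+4.$$

*Majority domination* (Alon et al., 2006). For every $h\ge1$ there is a finite number $N(h)$ with the following property. Given $2h-1$ linear orders on a finite set, there is a subset of at most $N(h)$ elements such that every other element lies below some single member of the subset in at least $h$ orders.

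Put $\sigma=\log(1+\log K)+4$. Apply the first result to a channel attaining $J_X(\lambda)$. Averaging over $\Omega$ shows that some deterministic map $f^\lambda$ satisfies

$$H(f^\lambda(X))+\sum_q\lambda_q\,\mathbb E\,\Delta_q(X,f_q^\lambda(X))\le J_X(\lambda)+\sigma.\tag{14}$$

**A majority of the tasks.** Let $h=\lceil m/2\rceil$, so that $2h-1\le m$. Partition a finite set $\Lambda$ by $\lfloor J_X(\lambda)\rfloor$. Order each class by each of its first $2h-1$ coordinates, breaking ties arbitrarily, and select a dominating subset. The feature stores $f^{\lambda'}(X)$ for every selected $\lambda'$. This takes at most $N(h)(1+\log K)\lceil\log K\rceil=O_m(\log^2k)$ bits.

For each $\lambda\in\Lambda$, some selected $\lambda'$ has $J_X(\lambda')\le J_X(\lambda)+1$ and $\lambda'_q\ge\lambda_q$ for at least $h$ tasks. Output $f_q^{\lambda'}(X)$ for those tasks and $Z_q$ for the rest. The Bayes predictions have zero excess cost and add at most $\lfloor m/2\rfloor\log k$ bits of entropy. By (14),

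$$J_Y(\lambda)\le J_X(\lambda)+\lfloor m/2\rfloor\log k+\sigma+1.\tag{15}$$

This proves the second upper bound in (4). The argument also applies to $m=1$.

**Grouping every task.** For $1\le\ell\le k$, partition $[k]$ into $\ell$ nonempty groups of size at most $\lceil k/\ell\rceil$. A *grouped task* predicts a group $g$ at excess cost $\Delta'_q(x,g)=\min_{a\in g}\Delta_q(x,a)$. Its Bayes prediction is the group of $Z_q$.

Replacing a prediction by its group increases neither information nor cost. Grouping any set of tasks therefore gives a source objective $J'\le J_X$. Conversely, replacing a predicted group by its cheapest member preserves cost. It adds at most $\log\lceil k/\ell\rceil$ bits per grouped task to the information or to the entropy.

Group every task and apply (12) to the grouped model, with $\eta=1/2$ and $M=\lceil mk\log(2eK)\rceil$. The resulting bins lose at most two bits at every multiplier. Let the feature store these bins and the cheapest member of every group, using $O_m(\ell\log k)$ bits. Then

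$$J_Y\le J_X+2+m\log\lceil k/\ell\rceil.$$

In the range of Proposition 2, we can choose $\ell$ proportional to $b/\log k$. This proves the first upper bound in (4).

**Two tasks.** Group only task 1, and let $J'\le J_X$ be the resulting source objective. With $\eta=1/2$ in the definition of $\varphi$, put

$$\psi(\lambda_1)=\sum_g\mathbb E\,\varphi\bigl(\lambda_1\Delta'_1(X,g)\bigr)\in[0,\ell\log(2eK)].$$

Apply (11) to the $\tfrac12$-smoothed optimum at $(\lambda_1,\lambda_2)$. For $\bar\lambda_1\ge\lambda_1$ and every $\lambda_2$, this gives

$$J'(\bar\lambda_1,\lambda_2)\le J'(\lambda_1,\lambda_2)+1+\psi(\bar\lambda_1)-\psi(\lambda_1).$$

Partition the first coordinates of $\Lambda$ by $\lfloor\psi\rfloor$, and round each up to the largest member $\bar\lambda_1$ of its class. This raises $J'$ by at most two. For each $\bar\lambda_1$, partition the second coordinates by $\lfloor J'(\bar\lambda_1,\cdot)\rfloor$ and round up in the same way. We obtain $O(\ell\log^2k)$ points such that each $\lambda\in\Lambda$ has one with

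$$\bar\lambda\ge\lambda,\qquad J'(\bar\lambda)\le J_X(\lambda)+3.$$

For each $\bar\lambda$, apply (14) to the grouped model, replace the predicted group by its cheapest member, and store the resulting pair. The feature has $O(\ell\log^3k)$ bits. Outputting the pair stored for $\bar\lambda$ gives

$$J_Y(\lambda)\le J_X(\lambda)+3+\sigma+\log\lceil k/\ell\rceil.$$

Take $\ell=\lfloor cb/\log^3k\rfloor$ for a sufficiently small absolute constant $c>0$. If $\ell\ge1$, the penalty is at most $\log(k/b)+4\log\log k+O(1)$. If $\ell=0$, then $b=O(\log^3k)$, and (15) gives the same bound because $b\ge C_2\log^2k$. This proves the upper bound in (5) and completes the proof of Proposition 2.
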